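\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newcommand{\EE}{\mathbb{E}}

\title{A Sharp Threshold for Reachable Assignments\\ on Expanders under Random Dichotomous Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ agents holds one of $n$ items, and two agents adjacent in a communication graph may exchange their items if each accepts the item of the other. Reachability between assignments is known to be $\mathsf{PSPACE}$-complete. We study the case where every agent accepts every item independently with probability $p$. Let the graph be $d$-regular with $d\ge\log^2n$, let its conductance be at least a positive constant, and fix $\varepsilon>0$. If $dp^2\ge(1+\varepsilon)\log(n^2/d)$, then with high probability every assignment can be turned into every other by polynomially many exchanges. If $dp^2\le(1-\varepsilon)\log(n^2/d)$ and $np^2\to\infty$, then with high probability some assignment admits no exchange at all. The second statement does not need the condition on conductance. For the complete graph, we obtain the sharp threshold $p=\sqrt{(\log n)/n}$ for the irreducibility of the switch chain on the perfect matchings of a random bipartite graph, in the range $np^2\to\infty$.
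\end{abstract}

\section{Introduction}

\subsection{Our Contributions}

Suppose that $n$ agents hold one item each, and that every agent divides the items into acceptable and unacceptable ones. An assignment must give everybody an acceptable item. It can be changed only by an exchange between two neighbors in a communication graph $G$.

Ito, Kakimura, Kamiyama, Kobayashi, Nozaki, Okamoto, and Ozeki~\cite{Ito} showed that reachability between two assignments is decidable in polynomial time on trees and is $\mathsf{PSPACE}$-complete on complete graphs. Their motivation was to generate a random assignment by random exchanges, which requires \emph{all} assignments to be mutually reachable. They asked about other communication graphs and about the length of reconfiguration sequences.

We answer these questions for typical preferences on a large class of graphs. Let every agent accept every item independently with probability $p$. Let $G$ be any $d$-regular graph with $d\ge\log^2n$ and conductance at least a fixed positive constant. We show that there is a sharp threshold at
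\[
p^*=\sqrt{\frac{\log(n^2/d)}{d}} .
\]
More precisely, for every fixed $\varepsilon>0$ the following statements hold with high probability.
\begin{itemize}
\item If $p\ge(1+\varepsilon)p^*$, then any two assignments are joined by $O(n^6)$ exchanges, which a randomized algorithm finds in polynomial time (Theorem~\ref{thm:reach}). Thus the lazy chain of random exchanges converges to the uniform distribution from every initial assignment.
\item If $p\le(1-\varepsilon)p^*$ and $np^2\to\infty$, then there is a \emph{frozen} assignment, in which no exchange is possible, and the chain is reducible (Theorem~\ref{thm:frozen}). This part holds for every graph of maximum degree at most $d$.
\end{itemize}
The threshold, including its leading constant, depends on $G$ only through $n$ and $d$. It does not depend on the value of the conductance. The class contains the complete graph, where $p^*\sim\sqrt{(\log n)/n}$. It also contains sparse networks made of tight communities, in which only a small constant fraction of each agent's neighbors lie outside her community.

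The value $p^*$ is the point where the expected number of frozen assignments drops below one. Above it, every assignment admits many exchanges, but these may be confined to a small fraction of the agents. Our main task is to show that this mobility spreads to all agents, for all assignments simultaneously.

\subsection{Backgrounds}

Exchanges along a social network were introduced by Gourv\`es, Lesca, and Wilczynski~\cite{GLW} for strict preferences. Random assignments under dichotomous preferences were studied by Bogomolnaia and Moulin~\cite{BM}.

When $G$ is complete, random exchanges form the \emph{switch chain} of Diaconis, Graham, and Holmes~\cite{DGH} on the perfect matchings of a bipartite graph. Dyer, Jerrum, and M\"uller~\cite{DJM} studied its irreducibility and mixing on hereditary classes. Bonamy et al.~\cite{Bonamy} proved that its reachability problem is $\mathsf{PSPACE}$-complete. Kang and Legrand-Duchesne~\cite{KL} gave minimum-degree conditions for connectivity under switches, which concern graphs of linear degree. To our knowledge, no sharp threshold was known even for complete $G$, and the order of the threshold was not known for sparse $G$.

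The closest results on random instances concern \emph{friends-and-strangers graphs}, where an exchange is allowed or forbidden according to the pair of items involved. For two random graphs of equal density, Alon, Defant, and Kravitz~\cite{ADK} located the connectivity threshold at $n^{-1/2+o(1)}$. Krishnan~\cite{Kri} recently determined it up to a constant factor, and reports concurrent work by Baldissera, Dias do Couto, Griffiths, and Moreira. The frozen states of that model are packings of two graphs. Bollob\'as, Janson, and Scott~\cite{BJS} found their threshold up to a constant factor and asked for the constant. These results do not apply to our model, where the constraints are between agents and items.

Several of our ideas come from earlier work. The plan of first moving a single item and then deducing connectivity parallels the movability technique of~\cite{Kri}. The nested augmentation in Section~\ref{sec:move} is in the spirit of Haxell's argument~\cite{Hax}. We also use fingerprints in the style of Kleitman and Winston~\cite{KW}, and expander pruning (see, e.g.,~\cite{SW}). The lower bound combines a weighted second moment, as in Achlioptas and Peres~\cite{AP}, with the sharp threshold method of Friedgut and Bourgain~\cite{Fri}.

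\section{Preliminaries}

Let $N$ be the set of agents and $M$ the set of items, with $|N|=|M|=n$. The random bipartite graph $H$ contains each pair in $N\times M$ independently with probability $p$. We write $N_x$ for the set of agents who accept the item $x$, and $M_u$ for the set of items accepted by the agent $u$. The graph $G$ on $N$ is fixed, and $\Gamma(u)$ is the neighborhood of $u$ in $G$. We write $e(S)$ and $e(S,T)$ for the numbers of edges inside $S$ and between $S$ and $T$.

An \emph{assignment} is a bijection $a\colon N\to M$ with $a(u)\in M_u$ for all $u$. We identify it with a perfect matching of $H$. Adjacent agents are \emph{partners} in $a$ if each accepts the item of the other, and an \emph{exchange} swaps the items of two partners. Every exchange can be undone. A set of agents is \emph{idle} in a sequence of exchanges if none of its members takes part.

For a bijection $a$, let $D_a$ be the digraph on $N$ with an arc $w\to u$ whenever $u\in\Gamma(w)$ and $w$ accepts $a(u)$. If a directed path of $D_a$ starts at the holder of $y$ and stays in $N_y$, then $y$ can be moved along the path by successive exchanges. We say that $y$ \emph{walks} along it.

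Logarithms are natural, and ``whp'' means with probability $1-o(1)$ as $n\to\infty$. We use the following Chernoff bounds for a sum $X$ of independent $[0,1]$-valued variables with mean $\mu$. First, $\Pr[X\le(1-\theta)\mu]\le e^{-\theta^2\mu/2}$. Second, $\Pr[X\ge2m]\le e^{-m/3}$ for $m\ge\mu$. Third, $e^{-\mu}(e\mu/m)^m$ bounds $\Pr[X\ge m]$ for $m\ge\mu$, and bounds $\Pr[X\le m]$ for $m\le\mu$.

A graph is a \emph{$(d,\phi)$-expander} if its maximum degree is at most $d$ and at least $\phi d|S|$ edges leave every set $S$ containing at most half of the vertices. For a $d$-regular graph this says that the conductance is at least $\phi$. If $W$ contains at most $9/10$ of the vertices, then at least $\phi d|W|/9$ edges leave $W$. This gives the following.

\begin{observation}\label{obs:spread}
In a $(d,\phi)$-expander, every set $W$ with at most $9/10$ of the vertices contains at least $\phi|W|/18$ vertices with at least $\phi d/18$ neighbors outside $W$.
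\end{observation}

A digraph is \emph{$(\beta,\Delta,m_1)$-spreading} if every set $W$ of at most $m_1$ vertices contains at least $\beta|W|$ vertices with at least $\Delta$ out-neighbors outside $W$. When some vertices are declared \emph{open}, the \emph{closure} of a set is its smallest superset that contains the out-neighbors of all its open members.

\begin{lemma}\label{lem:explore}
Let each vertex of a $(\beta,\Delta,m_1)$-spreading digraph be open independently with probability $p$. Suppose that $\beta\Delta p\ge4$ and $0<m_0\le m_1$. With probability at least $1-3\exp(-\beta pm_0/20000)$, the closure of a given set has fewer than $m_0$ vertices or at least $0.99pm_1$ open vertices.
\end{lemma}
\begin{proof}
Build the closure by inspecting the vertices of the current set one at a time. An inspection is \emph{useful} if the vertex has at least $\Delta$ out-neighbors outside the current set.

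Suppose that the final size is at most $m_1$ and lies in $[2^im_0,2^{i+1}m_0)$ for some $i\ge0$. Then there were at least $\beta2^im_0$ useful inspections. At most $2^{i+1}m_0/\Delta\le\beta p2^im_0/2$ of them found an open vertex. This has probability at most $\exp(-\beta p2^im_0/8)$.

If the final size exceeds $m_1$, then at least $m_1$ vertices were inspected. The first $\lceil m_1\rceil$ inspections find fewer than $0.99pm_1$ open vertices with probability at most $\exp(-pm_1/20000)$. Summing these bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:sample}
For every $\phi>0$ there is $\psi>0$ with the following property. Take a $(d,\phi)$-expander with at most $n$ vertices, and let $R$ contain each vertex independently with probability $q$, where $dq/\log n\to\infty$. With probability $1-n^{-\omega(1)}$, the set $R$ induces a $(2dq,\psi)$-expander.
\end{lemma}
\begin{proof}
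Let $V$ be the vertex set, $\Delta=dq$, and $\alpha=\phi/300$. Let $\mathcal E$ be the event that $|R|\le1.1q|V|$ and every vertex has between $\phi\Delta/2$ and $2\Delta$ neighbors in $R$. It fails with probability $n^{-\omega(1)}$. We claim that for fixed $W\subseteq V$ and $b\le q|V|$,
\begin{equation}\label{eq:fixedW}
\Pr\bigl[\mathcal E,\ \ b/2\le|W\cap R|\le0.6q|V|,\ \ e(W\cap R,R\setminus W)\le\alpha\Delta b\bigr]\le2e^{-\alpha b}.
\end{equation}
If $q|W|<b/4$ or $|W|>2|V|/3$, then the condition on $|W\cap R|$ already gives this. Otherwise $e(W,V\setminus W)\ge\phi db/(8q)$. Expose $W\cap R$. Except with probability $e^{-\phi b/64}$, we have $e(W\cap R,V\setminus W)\ge\phi db/16$. Unless $\mathcal E$ has already failed, $e(W\cap R,R\setminus W)$ is now a sum of independent variables in $[0,2\Delta]$ with mean at least $\phi\Delta b/16$. It is at most half its mean with probability at most $e^{-\phi b/256}$. This proves~\eqref{eq:fixedW}.

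Suppose that $\mathcal E$ holds and that $B\subseteq R$ has size $b\le|R|/2$ and satisfies $e(B,R\setminus B)<2\psi\Delta b$. For small $\psi$, the minimum degree forces $b\ge\phi\Delta/4$. Choose $F\subseteq B$ at random with density $C/\Delta$, and let $W$ be the set of vertices with a neighbor in $F$. At most $8\psi b/\phi$ vertices of $B$ have fewer than $\phi\Delta/4$ neighbors in $B$. Hence
\[
\EE\,|(W\cap R)\triangle B|\le(2C\psi+8\psi/\phi+e^{-C\phi/4})\,b\le\alpha b/12,
\]
if we take $C$ large and then $\psi\le\alpha/4$ small. Thus some $F$ has $|F|\le3Cb/\Delta$ and $|(W\cap R)\triangle B|\le\alpha b/4$. For this $W$, the event in~\eqref{eq:fixedW} occurs. There are at most $(n+1)^{3Cb/\Delta}=e^{o(b)}$ choices of $F$. A union bound over $F$ and $b\ge\phi\Delta/4$ finishes the proof.
\end{proof}

\section{Expanders: Moving One Item}\label{sec:move}

In this section and the next, $\varepsilon,\phi>0$ are fixed, and we assume that
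\begin{equation}\label{eq:above}
G\text{ is a $d$-regular $(d,\phi)$-expander},\qquad d\ge\log^2n,\qquad L:=dp^2\ge(1+\varepsilon)\log(n^2/d).
\end{equation}
It follows that $np^2\ge L\ge\log n$, that $dp/\log n\to\infty$, and that $1/p=o(dp)$.

\begin{theorem}\label{thm:move}
Under~\eqref{eq:above}, the following holds whp. Let $a$ be any assignment and $Z$ any set of at most $20$ agents. Let $x\notin a(Z)$ and $u\in N_x\setminus Z$. Then $x$ can be brought to $u$ by $O(n^3)$ exchanges while $Z$ is idle.
\end{theorem}

We fix the constants in the following order.
\begin{itemize}
\item Choose $\gamma\le0.1$ with $1-2\gamma-\gamma\log(e/\gamma)>1/(1+\varepsilon)$, and then $K$ with $e^{-K}\le\gamma/16$. Put $r=\lceil K/p\rceil$ and $\beta=\phi/72$.
\item Let $\psi_0$ be given by Lemma~\ref{lem:sample} for $\phi$, and let $\psi\le1/4$ be given by it for $\psi_0$.
\item Choose $\delta>0$ so that $\eta:=100K\delta$ is at most $\min\{\psi/2,\beta^2\gamma/100\}$. Put $\sigma=\psi\delta$.
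\end{itemize}

\subsection{Properties of Random Preferences}

The leading constant in~\eqref{eq:above} is used only for property (P5) below.

\begin{lemma}\label{lem:props}
For every fixed $c\in(0,1)$ there is $\kappa>0$ such that the following hold whp.
\begin{enumerate}[{\upshape(P1)}]
\item All degrees of $H$ are $(1+o(1))np$. For all agents $v$ and distinct items $x,y$, we have $|\Gamma(v)\cap N_x|=(1+o(1))dp$ and $|\Gamma(v)\cap N_x\cap N_y|\le10L$. Each $G[N_x]$ is a $(2dp,\psi_0)$-expander.
\item Let $v$ be an agent, $z$ an item, and $S\subseteq N_z$ with $|S|\ge cdp$. All but at most $np/\sqrt L$ items of $M_v$ are accepted by at least $cL/2$ agents of $S$.
\item Any $r$ vertices on one side of $H$ have at least $(1-\gamma/8)n$ neighbors in total.
\item If $U\ne\emptyset$ lies on one side of $H$ and $p|U|\le\kappa\log n$, then fewer than $c|U|$ vertices have at least $c\log n$ neighbors in $U$.
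\item For every assignment and every set $U$ of at least $(1-\gamma)n$ agents, some agent of $U$ has at least $\gamma L$ partners in $U$.
\item For every assignment $a$, every set $W$ of at most $0.9n$ agents contains at least $2\beta|W|$ agents with at least $2\beta dp$ in-neighbors in $D_a$ outside $W$. If also $|W|\ge\gamma n/8$, then the same holds for out-neighbors.
\end{enumerate}
\end{lemma}
\begin{proof}
Property (P1) follows from the Chernoff bounds and Lemma~\ref{lem:sample}.

For (P2), condition on $N_z$ and $M_v$, both of size at most $2np$. For fixed $S$, the items of $M_v\setminus\{z\}$ fail independently, each with probability $e^{-\Omega(L)}$. A union bound over $v$, $z$, $S$ and the failing items gives $n^22^{4np}e^{-\Omega(np\sqrt L)}=o(1)$.

For (P3), there are at most $2n^r=e^{o(n)}$ sets, and each fails with probability $e^{-\Omega(n)}$.

For (P4), let $s=|U|$ and $j=\lceil cs\rceil$. The failure probability is at most $\sum_s2n^{s+j}(e\kappa/c)^{jc\log n}$, which is $o(1)$ for small $\kappa$.

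For (P5), fix a bijection and $U$. The bijection is an assignment with probability $p^n$. Independently of this and of one another, the at least $(1-2\gamma)nd/2$ edges inside $U$ join partners with probability $p^2$. At most $\gamma nL/2$ of them do so with probability at most
\[
\exp\bigl(-(1-2\gamma-\gamma\log(e/\gamma))\,nL/2\bigr).
\]
Since $2\log(np)=\log(n^2/d)+\log L$, we have $2^nn!\,p^n\le\exp\bigl((\frac1{1+\varepsilon}+o(1))nL/2\bigr)$. The union bound works by the choice of $\gamma$.

For (P6), Observation~\ref{obs:spread} gives at least $4\beta|W|$ agents of $W$ with at least $4\beta d$ neighbors outside $W$. For a fixed bijection, they fail independently, each with probability $e^{-\Omega(dp)}$. So half of them fail with probability $e^{-\Omega(dp|W|)}$. In-neighbors depend only on $W$ and $a|_W$, for which there are at most $n^{2|W|}$ choices. For out-neighbors, $|W|\ge\gamma n/8$ allows a union bound over all $2^nn!$ choices of $W$ and $a$.
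\end{proof}

We assume these properties from now on, for the finitely many values of $c$ that occur below.

\subsection{Hitting One of Many Targets}

Given an assignment $a$, a set $Z$ of agents is \emph{$\lambda$-light} if $|Z|\le\lambda n$ and $|\Gamma(v)\cap N_z\cap Z|\le\lambda dp$ for all agents $v$ and all items $z\notin a(Z)$.

A \emph{target} with \emph{center} $v$ is a pair $(S,X)$ such that
\[
S\subseteq\Gamma(v)\cap N_z\text{ for some item }z,\qquad|S|\ge\sigma dp,\qquad X\subseteq M_v,\qquad|M_v\setminus X|\le np/\sqrt L.
\]
It \emph{avoids} $Z$ if $S\cap Z=\emptyset$. We \emph{hit} it by bringing an item of $X$ to an agent of $S$.

\begin{lemma}\label{lem:many}
The following holds whp. Given any assignment, any $\eta$-light set $Z$, and any $r$ targets with distinct centers that avoid $Z$, one of the targets can be hit by letting a single item walk outside $Z$.
\end{lemma}
\begin{proof}
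Put $\Delta=\beta dp/2$, $m_1=0.8n$, and $m_0=K_1(\log n)/p$, where $K_1$ is a large constant.

\emph{Step 1: a union bound.}
Consider the following data: a bijection $a$; sets $Z$, $U$ and $P'\subseteq P$ of agents with $|P'|\ge\eta^2\gamma n/8$; a list of $r$ sets of at most $2dp$ agents each; and a set $S_w$ from the list for each $w\in P'$. There are $\exp(O(n\log n))$ choices, where the implicit constant does not depend on $K_1$.

Let $D^+=D_a[U\setminus P]$, and let $D^-$ be the reverse of $D_a-(Z\cup P)$. For $w\in P'$, call an agent open if she accepts $a(w)$. Let $W_w^+$ be the closure in $D^+$ of the set of out-neighbors of $w$ in $U\setminus P$. Let $W_w^-$ be the closure in $D^-$ of $S_w\setminus(Z\cup P)$.

The two digraphs and all starting sets are determined by the sets $N_z$ with $z\notin a(P)$. Given these, the sets $N_{a(w)}$ with $w\in P'$ are independent. If both digraphs are spreading, then the conclusion of Lemma~\ref{lem:explore} fails for each $w$ with probability at most $6n^{-\beta K_1/20000}$. So, for large $K_1$, the following holds whp for all choices of the data.
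\begin{quote}
$(\dagger)$ If $D^+$ and $D^-$ are $(\beta,\Delta,m_1)$-spreading, then there is $w\in P'$ such that each of $W_w^+$ and $W_w^-$ has fewer than $m_0$ agents or at least $0.79np$ open agents.
\end{quote}
We now fix $H$ with this property. Let $a$, $Z$ and the targets be given.

\emph{Step 2: the choice of $U$.}
All in-degrees of $D_a$ are at most $2dp$. Hence at most $2\eta n$ agents have out-degree above $dp/\eta$. Delete them and $Z$ from $N$ to obtain $U_0$, so that $|N\setminus U_0|\le3\eta n$.

Call $Q\subseteq U_0$ \emph{weak} if at most $\beta|Q|$ of its agents have at least $\beta dp$ out-neighbors in $U_0\setminus Q$. At most $6\eta n/\beta<\beta\gamma n/8$ agents have more than $\beta dp$ out-neighbors outside $U_0$. By (P6), no weak set has size between $\gamma n/8$ and $0.9n$. Let $Q$ be a largest weak set of size less than $\gamma n/8$, and put $U=U_0\setminus Q$. Then $D_a[U]$ is $(\beta,\beta dp,m_1)$-spreading, since the union of $Q$ and a violating set would be weak.

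\emph{Step 3: the choice of $P$ and $P'$.}
By (P2) and (P3), at least
\[
(1-\gamma/8)n-2rnp/\sqrt L\ge(1-\gamma/4)n
\]
items $y$ have a target $(S,X)$ with $y\in X$ and $|S\cap N_y|\ge\sigma L/2$. For the holder $w$ of such an item, let $S_w$ be this set $S$. At least $(1-\gamma/2)n$ of these holders lie in $U$. By (P5), at least $\gamma n/2$ of them have at least $\gamma L$ partners in $U$.

Put each of these last agents into $P$ independently with probability $\eta^2$. Let $P'$ consist of those $w\in P$ for which at least half of the partners in $U$, and at least half of $S_w\cap N_{a(w)}$, lie outside $P$. A member of $P$ violates this with probability $o(1)$. So there is an outcome with the following properties: $|P'|\ge\eta^2\gamma n/8$; every agent has at most $2\eta dp$ in-neighbors in $P$; and every agent of $U$ has at most $2\eta dp$ out-neighbors in $P$.

Now $D^+$ is $(\beta,\Delta,m_1)$-spreading by Step 2. The same is true of $D^-$ by (P6) and the lightness of $Z$. Let $w$ be given by $(\dagger)$, and put $y=a(w)$.

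\emph{Step 4: both closures are large.}
Each starting set contains $\ell=\lceil c_1\log n\rceil$ open agents, where $c_1=\min\{\gamma,\sigma\}/4$. Each of them has at least $\Delta$ out-neighbors in the respective digraph. If $\Delta\ge m_0$, then both closures have at least $m_0$ agents.

Otherwise $L=O(\log n)$, and so $p=o(1)$. In $D^+$, the items held by these out-neighbors are $H$-neighbors of the $\ell$ agents. In $D^-$, the out-neighbors are $H$-neighbors of the $\ell$ items held by these agents. In both cases, (P4) with a small constant $c$ shows that the number of distinct out-neighbors is at least
\[
\frac{\ell\Delta-\ell^2}{c\log n}\ge\frac{c_1\Delta}{2c}\ge m_0 .
\]

By $(\dagger)$, each closure has at least $0.79np$ open agents. Since $|N_y|\le1.1np$, the two closures share an open agent. Therefore $y$ can walk from $w$ to $S_w$ outside $Z$.
\end{proof}

\subsection{From Targets to Prescribed Destinations}

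An item that cannot walk to its destination yields a target, and hitting that target extends its range. We do this for several items at once.

\begin{lemma}\label{lem:grow}
Let $a$ be an assignment and $Z$ a $\lambda$-light set, where $\lambda\le50K\delta$. Let $Y$ be a nonempty set of at most $r$ items outside $a(Z)$. Let $s_y\in N_y\setminus(Z\cup a^{-1}(Y))$, for $y\in Y$, be distinct agents. Suppose that the following holds.
\begin{quote}
For every assignment, every $(\lambda+41K\delta)$-light set $Z'$ with $|Z'|\le|Z|+2\delta np|Y|$, and any $|Y|$ targets with distinct centers that avoid $Z'$, one of the targets can be hit by at most $t$ exchanges while $Z'$ is idle.
\end{quote}
Then some $y\in Y$ can be brought to $s_y$ by at most $n(t+2)$ exchanges while $Z$ is idle.
\end{lemma}
\begin{proof}
For each $y\in Y$, form $N'_y$ by keeping each agent of $N_y$ independently with probability $\delta$. Let $F$ consist of the $2|Y|=o(dp)$ agents $a^{-1}(y)$ and $s_y$. Define
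\[
Q_y=\{a^{-1}(y),s_y\}\cup\Bigl(N'_y\setminus\Bigl(Z\cup F\cup\bigcup_{y'\ne y}N'_{y'}\Bigr)\Bigr).
\]
These sets are pairwise disjoint and avoid $Z$. By (P1), for all $v$ and $z$ we have
\[
\sum_{y\in Y\setminus\{z\}}|\Gamma(v)\cap N_z\cap N_y|\le10Lr\le20Kdp.
\]
Hence the Chernoff bounds and Lemma~\ref{lem:sample} show that, with probability $1-n^{-\omega(1)}$, the following hold for all agents $v$, all items $z$, and all $y\in Y$:
\begin{enumerate}[(i)]
\item $|Q_y|\le2\delta np$, and $G[N'_y]$ is a $(4\delta dp,\psi)$-expander;
\item $|\Gamma(v)\cap N'_y|\ge\delta dp/2$, and $|\Gamma(v)\cap(N'_y\setminus Q_y)|\le2\eta\delta dp\le\sigma dp$;
\item $|\Gamma(v)\cap N_z\cap\bigcup_{y'\ne z}Q_{y'}|\le41K\delta dp$.
\end{enumerate}
Fix such an outcome. In every partition of $Q_y$ into two nonempty parts, some agent has at least $\sigma dp$ neighbors in the other part. Indeed, if the partition splits $Q_y\cap N'_y$, apply (i) to the smaller piece and then use (ii). Otherwise apply (ii) to an agent in the part that misses $Q_y\cap N'_y$.

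We repeat the following step, writing $a$ for the current assignment. Let $A_y$ be the set of agents to which $y$ can walk inside $Q_y$, including its holder. If $s_y\in A_y$ for some $y$, then we let $y$ walk there and stop. Otherwise, for each $y$ choose $v_y\in Q_y$ with at least $\sigma dp$ neighbors across the partition $(A_y,Q_y\setminus A_y)$. Put
\[
Z'=Z\cup\bigcup_{y\in Y}(A_y\cup\{v_y\}).
\]
By (i) and (iii), this set has the required size and lightness. We define a target with center $v=v_y$ as follows.
\begin{itemize}
\item If $v\in A_y$, let $S=\Gamma(v)\cap(Q_y\setminus A_y)$ and $X=M_v$. Hitting this target creates an arc from $v$ to $Q_y\setminus A_y$.
\item If $v\notin A_y$, let $S=(\Gamma(v)\cap N_{a(v)})\setminus Z'$. Let $X$ consist of the items of $M_v$ accepted by some agent of $\Gamma(v)\cap A_y$. Since $a(v)\notin Y\cup a(Z)$, the set $S$ is large enough by (P1), (iii) and the lightness of $Z$. The set $X$ is large enough by (P2). After hitting this target, we exchange the delivered item with the item of $v$. This creates an arc from $A_y$ to $v$.
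\end{itemize}
The targets have distinct centers and avoid $Z'$, so one of them can be hit while $Z'$ is idle. No agent of $Z$ or of any $A_y$ takes part in these at most $t+1$ exchanges. Thus no $A_y$ loses an agent, and one of them grows. The sets $A_y$ are disjoint, so there are at most $n$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:move}]
We first show that a single target can be hit. Let $Z_1$ be $42K\delta$-light with $|Z_1|\le3\delta np$, and let $(S,X)$ be a target that avoids $Z_1$.

Choose $r$ items $y\in X$ not held by $Z_1$, together with destinations $s_y\in S\cap N_y$, so that all holders and destinations are distinct. This can be done greedily. At each stage at most $2r=o(dp)$ agents have been used. By (P2), all but $o(np)$ items of $X$ are accepted by at least two unused agents of $S$. At most $3\delta np+2r$ of these items are held by $Z_1$ or by used agents.

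Apply Lemma~\ref{lem:grow} to these items and $Z_1$. Its hypothesis holds with $t=n$ by Lemma~\ref{lem:many}, since $83K\delta\le\eta$. So $(S,X)$ can be hit by $O(n^2)$ exchanges while $Z_1$ is idle.

Now let $Z$, $x$, $u$ be as in the theorem, with $a(u)\ne x$. The set $Z$ is $\delta$-light. Apply Lemma~\ref{lem:grow} with $Y=\{x\}$ and $s_x=u$. We have just verified its hypothesis with $t=O(n^2)$.
\end{proof}

\section{Expanders: Reachability of All Assignments}

\begin{theorem}\label{thm:reach}
Under~\eqref{eq:above}, whp every assignment can be reconfigured to every other assignment by $O(n^6)$ exchanges. For such preferences, a randomized polynomial-time algorithm finds the sequence with probability $1-o(1)$.
\end{theorem}

A cycle of $H$ has two perfect matchings. We call the cycle \emph{switchable} if every assignment containing one of them can be reconfigured to the assignment that contains the other and is otherwise the same. We will show that all cycles with at most eight agents are switchable. The cycles and the unions of three paths used below have at most ten agents each.

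\begin{observation}\label{obs:conj}
When we switch a cycle $C$, we may assume that the assignment contains any given matching $F$ of $H$ that is vertex-disjoint from $C$, provided that $C\cup F$ has at most $20$ agents. This costs $O(n^3)$ further exchanges.
\end{observation}

Indeed, Theorem~\ref{thm:move} installs the edges of $F$ one by one, while the agents of $C$ and of the earlier edges are idle. After switching $C$, we undo these exchanges.

Partition the items in advance into nine nearly equal classes. A cycle with at most eight items misses some class. So it suffices to fix one class, whose items we call \emph{spare}, and to treat cycles on the remaining \emph{ordinary} items.

Let $G'$ consist of the edges of $G$ whose ends accept a common spare item. Whp every agent accepts at least $np/10$ spare items. Given these items, each edge at that agent is missing from $G'$ independently, with probability at most $e^{-np^2/10}=o(1)$. Hence whp every agent loses only $o(d)$ edges, and $G'$ is a $(d,\phi/2)$-expander. We condition on the preferences for spare items, and thus on $G'$.

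For distinct ordinary items $x,y$, let $B_{xy}$ be the vertex set of the component of $G'[N_x\cap N_y]$ that contains more than half of $N_x\cap N_y$ and at least $np^2/2$ agents. Put $B_{xy}=\emptyset$ if there is no such component.

\subsection{Operations on Cycles}

\begin{lemma}\label{lem:ops}
The following hold for cycles on ordinary items.
\begin{enumerate}[{\upshape(a)}]
\item Let an agent and an item be joined by three internally disjoint paths. If two of the three resulting cycles are switchable, then so is the third.
\item For distinct $u,v\in B_{xy}$, the $4$-cycle $uxvy$ is switchable.
\item Let a switchable $6$-cycle contain the path $xuy$ with $u\in B_{xy}$. It remains switchable when $u$ is replaced by any agent of $B_{xy}$ outside the cycle.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The union of the paths has three perfect matchings, and any two of them differ in one of the three cycles. By Observation~\ref{obs:conj}, we may assume that the assignment contains one of these matchings. We then pass to the desired matching through the remaining one.

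For (b) and (c) we use the following replacement step. Let $C$ be a switchable cycle containing $xvy$. Let $v'\in N_x\cap N_y$ lie outside $C$ and be adjacent to $v$ in $G'$. We claim that the cycle $C'$ with $v'$ in place of $v$ is switchable. By symmetry, suppose that $v'$ holds $y$ and is to receive $x$. We may assume that $v$ holds a spare item $z$ accepted by $v'$. Exchange along $vv'$, switch $C$, and exchange along $vv'$ again. The net effect is to switch $C'$, and $z$ is back at $v$.

(b) Take a path from $u$ to $v$ in $G'[B_{xy}]$. The $4$-cycle on its first edge is switched by one exchange. Apply the replacement step along the rest of the path.

(c) If no other agent of the cycle lies in $B_{xy}$, then apply the replacement step along a path in $G'[B_{xy}]$. Suppose that another agent $v$ of the cycle lies in $B_{xy}$. Then a chord at $v$ divides the cycle into $uxvy$ and a $4$-cycle that does not contain $u$. The latter is switchable by (a) and (b). Applying (a) and (b) with the new agent in place of $u$ gives the claim.
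\end{proof}

By Lemma~\ref{lem:sample}, there is a constant $\psi'\in(0,1/4)$ such that whp, for all ordinary $x$, the graph $G'[N_x]$ is a $(2dp,\psi')$-expander and $0.99np\le|N_x|\le1.01np$. We call a set $N_x$ with these two properties \emph{typical}.

\begin{lemma}\label{lem:bulk}
Fix a typical $N_x$ and a set $R$ of at most two agents. Let $y\ne x$ be ordinary, and condition on $R\subseteq N_y$. With probability $1-o(1)$, uniformly in these choices, $B_{xy}$ is nonempty and contains $R\cap N_x$.
\end{lemma}
\begin{proof}
Let $u\in N_x$, and condition also on $u\in N_y$. This amounts to adding $R\cup\{u\}$ to an unconditioned sample. Apply Lemma~\ref{lem:explore} to that sample in $G'[N_x]$, starting from the neighbors of $u$, with $m_0=2\psi'dp$ and $m_1=0.8np$. The graph is spreading by Observation~\ref{obs:spread}. With probability $1-o(1)$, the component of $u$ in $G'[N_x\cap N_y]$ has at least $0.79np^2$ agents, while $|N_x\cap N_y|\le1.1np^2$. In that case $u\in B_{xy}$.

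This proves the claim on $R\cap N_x$. It also shows that the expected size of $(N_x\cap N_y)\setminus B_{xy}$ is $o(np^2)$. Hence $B_{xy}\ne\emptyset$ with probability $1-o(1)$.
\end{proof}

Let $x$ be an ordinary item and $w$ an agent. Let $R$ be a set of at most $20$ vertices of $H$ that contains $x$ and $w$. We define a graph $J(x,w,R)$. Its vertices are the ordinary items $y\in M_w\setminus R$ with $B_{xy}\ne\emptyset$. Two of them, $y$ and $y'$, are adjacent if $w\in B_{yy'}$ and there is a \emph{witness}
\[
u\in(B_{xy}\cap B_{xy'}\cap B_{yy'})\setminus R.
\]

\begin{lemma}\label{lem:J}
Whp every graph $J(x,w,R)$ has at most one component and has no isolated vertex.
\end{lemma}
\begin{proof}
Fix $x$, $w$ and $R$. Condition on a typical $N_x$ and on $M_w$. Let $I$ be the set of ordinary items in $M_w\setminus R$, and assume that $|I|\ge np/2$. It suffices to exclude a component $A$ of size $s\le|I|/2$.

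Let $k$ be a large constant integer, and put $U=\bigcup_{y\in A}B_{xy}\setminus R$. Every item of $A$ is accepted by at least $(\log n)/3$ agents of $U$. By (P4) with $c=1/k$, we have
\[
|U|\ge m:=\min\{ks,\lceil k/p\rceil\}.
\]

Now fix a set $A\subseteq I$ of size $s$ and expose $N_y$ for $y\in A$. We may assume that these sets are typical and that $|U|\ge m$. Select $m$ agents of $U$. For each selected $u$, choose $y_u\in A$ with $u\in B_{xy_u}$.

Consider $y'\in I\setminus A$. Given that a selected agent $u$ accepts $y'$, Lemma~\ref{lem:bulk} shows that with probability $1-o(1)$ we have $u\in B_{xy'}$ and $u,w\in B_{y_uy'}$. Then $y'$ is a neighbor of $y_u$. Since $mp\le k+1$, the probability that $y'$ has no neighbor in $A$ is at most
\[
(1-p)^m+o(mp)\le e^{-mp/2}.
\]
These events are independent for different $y'$. So $A$ is a component with probability at most $e^{-mp|I|/4}$.

If $m=ks$, then this is at most $n^{-ks/8}$, and there are at most $n^s$ choices of $A$. Otherwise it is at most $e^{-k|I|/4}$, and there are at most $2^{|I|}$ choices. For large $k$, the union bound also covers the $O(n^{22})$ choices of $(x,w,R)$.
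\end{proof}

\begin{lemma}\label{lem:hex}
A $6$-cycle $xuywy'u'$ on ordinary items $x,y,y'$ is switchable if $u\in B_{xy}$ and $u'\in B_{xy'}$.
\end{lemma}
\begin{proof}
Let $J=J(x,w,\{x,w\})$. Suppose first that $y$ and $y'$ are adjacent in $J$, with witness $u^*$. Choose $u''\in B_{xy'}\setminus\{u^*,u,w\}$. The chord $u^*y'$ divides the cycle $xu^*ywy'u''$ into two $4$-cycles covered by Lemma~\ref{lem:ops}(b). So this cycle is switchable. By Lemma~\ref{lem:ops}(c), we can replace $u^*$ by $u$, and then $u''$ by $u'$.

In general, take a path $y=y_0,\dots,y_h=y'$ in $J$. Put $u_0=u$ and $u_h=u'$. For $0<i<h$, choose $u_i\in B_{xy_i}\setminus\{w,u,u',u_{i-1}\}$. Let $P_i$ be the path $xu_iy_iw$. Each cycle $P_i\cup P_{i+1}$ is switchable by the first case. By Lemma~\ref{lem:ops}(a) and induction, so is each $P_0\cup P_i$ with $i\ge1$.
\end{proof}

\subsection{Short Cycles and Arbitrary Assignments}

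\begin{lemma}\label{lem:short}
Whp every cycle of $H$ with at most eight agents is switchable, by $O(n^5)$ exchanges.
\end{lemma}
\begin{proof}
Let the cycle be $z_1v_1z_2v_2\cdots z_hv_h$, where $2\le h\le8$ and the items $z_i$ are ordinary. We first find an ordinary item $x\in M_{v_h}$ outside the cycle such that
\[
v_h\in B_{xz_1}\cap B_{xz_h}\qquad\text{and}\qquad B_{xz_i}\ne\emptyset\text{ for all }i.
\]
Given $M_{v_h}$ and the typical sets $N_{z_i}$, there are at least $np/2$ candidates. By Lemma~\ref{lem:bulk}, each succeeds independently with probability $1-o(1)$. So whp such an item exists for all the polynomially many cycles.

Choose $v_0\in B_{xz_1}$ outside the cycle. By Lemma~\ref{lem:ops}(a) and (b), it suffices to switch
\[
C=xv_0z_1v_1\cdots z_hv_h.
\]
We show by induction on $h$ that such a cycle is switchable whenever $v_0\in B_{xz_1}$, $v_h\in B_{xz_h}$, and all $B_{xz_i}$ are nonempty. The case $h=2$ is Lemma~\ref{lem:hex}.

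Let $h\ge3$. By Lemma~\ref{lem:J}, the item $z_2$ has a neighbor $y$ in $J(x,v_1,V(C)\setminus\{z_2\})$, with a witness $u$. Both $y$ and $u$ lie outside $C$. By Lemmas~\ref{lem:hex} and~\ref{lem:ops}(a), we may replace the path $xv_0z_1v_1$ of $C$ by $xuyv_1$. The chord $uz_2$ divides the new cycle into $uyv_1z_2$ and $xuz_2v_2\cdots z_hv_h$. The first is switchable because $u,v_1\in B_{yz_2}$. The second is switchable by induction, because $u\in B_{xz_2}$.

It remains to count exchanges. Lemma~\ref{lem:ops}(a) and the replacement step switch each of their given cycles once and use $O(n^3)$ further exchanges. So Lemma~\ref{lem:ops}(b) costs $O(n^4)$, and Lemma~\ref{lem:ops}(c) adds $O(n^4)$. Hence Lemma~\ref{lem:hex} costs $O(n^5)$, and we use it a bounded number of times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reach}]
Let $a\ne b$ be assignments. It suffices to increase the number of agents on which $a$ agrees with $b$ by switching one cycle with at most eight agents. If $a\triangle b$ contains such a cycle, then we switch it.

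Otherwise there are distinct agents $u_0,\dots,u_4$ on a cycle of $a\triangle b$ with $b(u_i)=a(u_{i+1})$ for $i\le3$. Since $r=o(np)$, we can choose disjoint sets $V_1\subseteq a^{-1}(M_{u_4})$ and $V_2\subseteq N_{a(u_0)}$ of size $r$ that avoid these agents. Apply (P3) to $V_1$ and to $a(V_2)$. We obtain an agent $v\notin V_1\cup V_2\cup\{u_0,\dots,u_4\}$ and agents $v_1\in V_1$, $v_2\in V_2$ such that $v_1$ accepts $a(v)$ and $v$ accepts $a(v_2)$.

In the cyclic sequence $u_0,\dots,u_4,v_1,v,v_2$, every agent accepts the item of the next one. Switching the corresponding cycle gains four agreements with $b$ and loses at most three. So at most $n$ switches lead from $a$ to $b$.

The only random choices needed to construct the sequence are the sets $N'_y$ in Lemma~\ref{lem:grow}. They are drawn polynomially many times, and each draw fails with probability $n^{-\omega(1)}$. The walk guaranteed by Lemma~\ref{lem:many} is found by a graph search from every item. All other objects are found by direct search in polynomial time.
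\end{proof}

\section{Arbitrary Graphs: Frozen Assignments}

\begin{theorem}\label{thm:frozen}
Fix $\varepsilon\in(0,1)$. Let $G$ have maximum degree at most $d$, where $\log^2n\le d<n$. If $np^2\to\infty$ and $dp^2\le(1-\varepsilon)\log(n^2/d)$, then whp there is a frozen assignment.
\end{theorem}

Under these assumptions, whp there are at least two assignments. To see this, split the edges of $H$ at random into two graphs of density $p/2$. Each has a perfect matching whp, since $np/\log n\to\infty$~\cite{ER}. So the theorem implies that not all assignments are mutually reachable.

The assumptions give $p^2\log n\le2$ and $dp^4\le4$. We call the pairs in $N\times M$ \emph{cells}. For a bijection $a$ and an edge $uw$ of $G$, the cells $(u,a(w))$ and $(w,a(u))$ form an \emph{$a$-pair}. The $a$-pairs are disjoint from one another and from the cells of $a$. An assignment $a$ is frozen exactly when no $a$-pair consists of two acceptable cells.

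Having a frozen assignment is not a monotone property. To deal with this, we give each cell one of three states: $0$ (unacceptable), $1$ (acceptable and unmarked), or $*$ (acceptable and marked). Let $f$ be the indicator of the event that some frozen assignment uses only marked cells. Changing a state from $1$ to either $0$ or $*$ cannot decrease $f$.

\subsection{Positive Probability}

\begin{lemma}\label{lem:second}
Under the assumptions of Theorem~\ref{thm:frozen}, let the states be independent with law $Q$, where $Q(1)=Q(*)=p/2$. Then $\EE f=\Omega(1)$.
\end{lemma}
\begin{proof}
Let $\delta_*$ be the point mass at $*$, and define
\[
\nu=\frac{nQ-\delta_*}{n-1},\qquad g(1)=g(*)=1,\qquad g(0)=1-\frac1{\nu(0)}.
\]
Then $\nu$ is a probability distribution, $|g|\le1$, and $\EE_\nu g=0$. Therefore $\nu(s)\nu(s')(1-g(s)g(s'))$ is a distribution on pairs of states. It has marginals $\nu$, and it never makes both states acceptable.

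For a bijection $a$, consider the following law. The cells of $a$ are marked, every $a$-pair has the above distribution, and every other cell has law $\nu$, all independently. Let $\Lambda_a$ be its density with respect to the product of copies of $Q$. Let $\Lambda$ be the average of $\Lambda_a$ over all bijections. Then $\EE\Lambda=1$, and $\Lambda>0$ implies $f=1$. By the Cauchy--Schwarz inequality, it suffices to prove that $\EE\Lambda^2=O(1)$.

\emph{Step 1: two bijections.}
Identify items with agents so that $a$ is the identity, and let $b$ be a permutation. Let $S$ be the set of fixed points of $b$, and put $k=|S|$. Let $\ell_u$ be the length of the cycle of $b$ that contains $u$. Put $t=2/p-1$. A direct calculation gives
\[
\frac{\nu(*)}{Q(*)}=1-\frac t{n-1},\qquad\chi:=\sum_s\frac{\nu(s)^2}{Q(s)}=1+\frac t{(n-1)^2}.
\]
It follows that
\begin{equation}\label{eq:two}
\EE[\Lambda_a\Lambda_b]=(1+t)^k\Bigl(1-\frac t{n-1}\Bigr)^{2n-2k}\chi^{\,n^2-2n+k}\cdot\EE'\prod_{\{c,c'\}}(1-g_cg_{c'}).
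\end{equation}
The product runs over all $a$-pairs and all $b$-pairs, and $g_c$ is the value of $g$ at the state of $c$. Under $\EE'$, the cells of $a\cup b$ are marked, and we call them \emph{special}. The other cells are independent with law $\nu^2/(\chi Q)$.

By $1+z\le e^z$, the factor in front of $\EE'$ is at most $e^{-t}T^k$, where $T=(1+t)e^{3t/(n-1)}$. Since $np^2\to\infty$, we have $T=1+t+o(1)$. Put $\lambda=n/((n-1)\chi)=1+O(1/n)$. For a cell $c$ that is not special,
\[
\EE'g_c=1-\lambda=O(1/n),\qquad\rho:=\EE'g_c^2=1-2\lambda+\frac\lambda{\nu(0)}=(1+o(1))p.
\]

\emph{Step 2: paths and cycles.}
Regard the $a$-pairs and $b$-pairs as the edges of a multigraph on the cells. Its maximum degree is two, and special cells have degree at most one. Give each path or cycle $F$ in it the weight $\prod_{c\in F}|\EE'g_c^{\deg_F(c)}|$. Expanding the product shows that the last factor of~\eqref{eq:two} is at most the exponential of the total weight of all paths and cycles with at least one edge.

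There are $O(n^2)$ paths with $i$ edges and no special end, each of weight $O(\rho^{i-1}/n^2)$. There are $O(n)$ with exactly one special end, each of weight $O(\rho^{i-1}/n)$. Summed over $i$, these contribute $O(1)$.

An $a$-pair joins $(u,y)$ to $(y,u)$, and a $b$-pair joins it to $(b^{-1}y,bu)$. So a path from $(u,u)$ is at $(b^{-j}u,b^ju)$ after $2j-1$ edges, and at $(b^ju,b^{-j}u)$ after $2j$ edges. If it ends in a special cell after $i$ edges, then $b^{i+1}u=u$ and $\ell_u\ge2$. Its weight is then $\rho^{i-1}\le\rho^{\ell_u-2}$. By symmetry, the same bound holds for a path from the cell $(u,bu)$. Each special cell is an end of at most one path with two special ends.

Finally, two consecutive edges take $(u,w)$ to $(b^{-1}u,bw)$ when the first is an $a$-pair. So a cycle with $2j$ edges through the $a$-pair of $uw$ forces $b^ju=u$ and $b^jw=w$. Its weight is $\rho^{2j}$. Thus the cycles contribute at most $\rho^2e(S)+\sum_{u\notin S}d\rho^{2\ell_u}$.

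Since $d\rho^4=O(1)$, there is a constant $C$ such that
\[
\EE[\Lambda_a\Lambda_b]\le Ce^{-t}T^ke^{\rho^2e(S)}\prod_{\ell\ge2}\theta_\ell^{c_\ell},\qquad\theta_\ell=\exp(C\ell\rho^{\ell-2}),
\]
where $c_\ell$ is the number of cycles of $b$ of length $\ell$.

\emph{Step 3: summation.}
For a uniform permutation of any finite set, the joint factorial moments of the $c_\ell$ are at most those of independent Poisson variables with means $1/\ell$. So the mean of the last product over the permutations of $N\setminus S$ is at most $\exp(\sum_{\ell\ge2}(\theta_\ell-1)/\ell)=O(1)$. Hence
\begin{equation}\label{eq:sum}
\EE\Lambda^2\le O(1)\,e^{-t}\sum_{k=0}^nT^k\frac{(n-k)!}{n!}\sum_{|S|=k}e^{\rho^2e(S)}.
\end{equation}
For any constant $C_1$, the terms with $k\le C_1T$ have $\rho^2e(S)\le\rho^2k^2=O(1)$. They contribute $O(e^{T-t})=O(1)$.

For larger $k$, associate a set $F\subseteq S$ with $S$ as follows. Start with $F=\emptyset$. As long as some vertex of $S$ has at least $p^{-2}$ neighbors in $S\setminus\Gamma(F)$, add it to $F$. Here $\Gamma(F)=\bigcup_{v\in F}\Gamma(v)$. At the end,
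\[
|F|\le kp^2,\qquad|\Gamma(F)|\le kdp^2,\qquad e(S)\le kp^{-2}+\tfrac d2\,|S\cap\Gamma(F)|.
\]
Put $A=e^{\rho^2d/2}$. Summing first over $S$ and then over $F$ gives
\[
\sum_{|S|=k}e^{\rho^2e(S)}\le e^{2k}(n+1)^{kp^2}\,\frac{(n+Akdp^2)^k}{k!}.
\]
We have $(n+1)^{p^2}=O(1)$, $(n-k)!/n!\le(e/n)^k$, and $1/k!\le(e/k)^k$. So the $k$th term of the sum in~\eqref{eq:sum} is at most
\[
\Bigl(\frac{C_2T}k+\frac{C_2TAdp^2}n\Bigr)^k
\]
for a constant $C_2$. The upper bound on $dp^2$ gives
\[
\frac{TAdp^2}n=O\Bigl(\frac{Adp}n\Bigr)\le O(\sqrt{\log n})\,(n^2/d)^{-\varepsilon/2+o(1)}=o(1).
\]
With $C_1=4C_2$, each remaining term is at most $2^{-k}$. Thus $\EE\Lambda^2=O(1)$.
\end{proof}

\subsection{High Probability}

The \emph{total influence} of a function of independent variables is the sum, over the variables, of the expected variance obtained by resampling that variable. We use Bourgain's theorem~\cite[Appendix]{Fri} in its form for finite product spaces~\cite[Section~10.5]{OD}.
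\begin{quote}
For all $I,\zeta>0$ there are $k,\tau>0$ with the following property. Every $\{0,1\}$-valued function on a finite product probability space, with variance at least $\zeta$ and total influence at most $I$, has a set of at most $k$ variables and a setting of them that changes its expectation by at least $\tau$.
\end{quote}
In~\cite{OD} this is stated for $\zeta=0.01$. The general case follows by applying it to a conjunction or a disjunction of boundedly many independent copies of the function.

\begin{lemma}\label{lem:nobooster}
Let the states be independent and identically distributed, acceptable with probability at most $2p$ and marked with probability at least $p/2$. For fixed $k$, setting the states of any $k$ or fewer cells changes $\EE f$ by $o(1)$, uniformly in the cells and the states.
\end{lemma}
\begin{proof}
Let $R$ be the set of cells and $\xi$ the setting. Write $f^\xi$ for the value of $f$ after overwriting $R$ by $\xi$. We use the fact that $f$ is invariant under permuting the items.

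First, $\Pr[f=1,f^\xi=0]=o(1)$. To see this, sample the states, and fix a frozen marked assignment $a$ if there is one. Then choose the items occurring in $R$ uniformly at random. Whp every item is accepted by at most $3np$ agents. Overwriting a cell $(u,y)\in R$ can spoil $a$ only if $a(u)$ is an item occurring in $R$, or if $a^{-1}(y)$ accepts $a(u)$. These events have probability $O(1/n+p)=o(1)$.

Call $\xi$ \emph{simple} if it marks the cells of a matching and gives state $0$ to the rest of $R$. A simple setting conditions at most $k$ items, each on an event of probability $\Omega(p)$. Take $\Omega(n)$ independent and identically distributed items, and condition a uniformly random one of them on such an event. The resulting law has density $X/\EE X$, where $X$ is binomial with mean $\Omega(np)$. So the law changes by $o(1)$ in total variation. Applying this to one item at a time gives $\EE f^\xi=\EE f+o(1)$. Together with the previous paragraph, this gives $\Pr[f=0,f^\xi=1]=o(1)$ for simple $\xi$.

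Finally, let $\xi$ be arbitrary. If an assignment $a$ shows that $f^\xi=1$, then $f^{\xi'}=1$ for the simple setting $\xi'$ that marks exactly the cells of $a$ in $R$. There are at most $2^k$ simple settings. Hence $\Pr[f=0,f^\xi=1]=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frozen}]
Put $\alpha=\varepsilon/4$ and $p^+=(1+\alpha)p$. For $\theta\in[0,1]$, let a cell be acceptable with probability $p^+-\theta\alpha p$ and marked with probability $p^+/2+\theta\alpha p$. Let $h(\theta)=\EE f$.

Lemma~\ref{lem:second} applies to $p^+$ with $\varepsilon/3$ in place of $\varepsilon$, and so $h(0)=\Omega(1)$. At $\theta=1$, the acceptable cells have density $p$. It therefore suffices to show that $h(1)\to1$. We have
\[
h'(\theta)=\alpha p\sum_c\EE\bigl[f^{c\leftarrow0}+f^{c\leftarrow*}-2f^{c\leftarrow1}\bigr]\ge\alpha p\sum_c\Pr[f\text{ depends on }c\text{, given the other cells}].
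\]
In particular, $h$ is nondecreasing. Resampling one cell produces variance at most $p^+$, so the total influence of $f$ is at most $2h'(\theta)/\alpha$.

Suppose that $h(1)$ is bounded away from $1$ along a subsequence. Choose $\theta$ with $h'(\theta)\le1$. At this point, $f$ has bounded total influence and variance bounded away from zero. Bourgain's theorem now contradicts Lemma~\ref{lem:nobooster}.
\end{proof}

\section{Concluding Remarks}

Above the threshold, we have shown that the chain of random exchanges is irreducible and has polynomial diameter. We have not bounded its mixing time, and the exponent in $O(n^6)$ is unlikely to be optimal. Our theorems also leave open the window $p=(1+o(1))p^*$. It is natural to ask whether, inside this window, all assignments are whp mutually reachable whenever none is frozen. Finally, Theorem~\ref{thm:frozen} needs no expansion, and it would be interesting to know how far the conductance assumption in Theorem~\ref{thm:reach} can be weakened.

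\begin{thebibliography}{99}
\small
\bibitem{AP} D.~Achlioptas and Y.~Peres. The threshold for random $k$-SAT is $2^k\log2-O(k)$. \emph{J. Amer. Math. Soc.} 17, 2004.
\bibitem{ADK} N.~Alon, C.~Defant, and N.~Kravitz. Typical and extremal aspects of friends-and-strangers graphs. \emph{J. Combin. Theory Ser. B} 158, 2023.
\bibitem{BM} A.~Bogomolnaia and H.~Moulin. Random matching under dichotomous preferences. \emph{Econometrica} 72, 2004.
\bibitem{BJS} B.~Bollob\'as, S.~Janson, and A.~Scott. Packing random graphs and hypergraphs. arXiv:1408.6354.
\bibitem{Bonamy} M.~Bonamy, N.~Bousquet, M.~Heinrich, T.~Ito, Y.~Kobayashi, A.~Mary, M.~M\"uhlenthaler, and K.~Wasa. The perfect matching reconfiguration problem. In \emph{Proc. MFCS}, 2019.
\bibitem{DGH} P.~Diaconis, R.~Graham, and S.~Holmes. Statistical problems involving permutations with restricted positions. In \emph{State of the Art in Probability and Statistics}, IMS, 2001.
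\bibitem{DJM} M.~Dyer, M.~Jerrum, and H.~M\"uller. On the switch Markov chain for perfect matchings. \emph{J. ACM} 64, 2017.
\bibitem{ER} P.~Erd\H{o}s and A.~R\'enyi. On random matrices. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 8, 1964.
\bibitem{Fri} E.~Friedgut. Sharp thresholds of graph properties, and the $k$-SAT problem. With an appendix by J.~Bourgain. \emph{J. Amer. Math. Soc.} 12, 1999.
\bibitem{GLW} L.~Gourv\`es, J.~Lesca, and A.~Wilczynski. Object allocation via swaps along a social network. In \emph{Proc. IJCAI}, 2017.
\bibitem{Hax} P.~E. Haxell. A condition for matchability in hypergraphs. \emph{Graphs Combin.} 11, 1995.
\bibitem{Ito} T.~Ito, N.~Kakimura, N.~Kamiyama, Y.~Kobayashi, Y.~Nozaki, Y.~Okamoto, and K.~Ozeki. On reachable assignments under dichotomous preferences. arXiv:2209.10262, 2022.
\bibitem{KL} R.~J. Kang and C.~Legrand-Duchesne. Dirac's theorem and the switch geometry of perfect matchings. arXiv:2604.17911, 2026.
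\bibitem{KW} D.~J. Kleitman and K.~J. Winston. On the number of graphs without 4-cycles. \emph{Discrete Math.} 41, 1982.
\bibitem{Kri} N.~Krishnan. Tight probabilistic aspects of friends-and-strangers graphs. arXiv:2611.27207, 2026.
\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{SW} T.~Saranurak and D.~Wang. Expander decomposition and pruning: faster, stronger, and simpler. In \emph{Proc. SODA}, 2019.
\end{thebibliography}

\end{document}
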